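# Exact Convex Reformulation and Quasi-Polynomial Approximation of Multi-State Active Surveillance POMDPs with Stage-Independent Biopsy Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-horizon partially observable Markov decision process (POMDP) of Li, Denton and Morgan for timing biopsies, with its two hidden states replaced by an arbitrary finite hidden Markov model. We assume that progression is irreversible, that biomarkers are observed regardless of the decisions, and that biopsies have no false positives and a sensitivity that does not change after a patient progresses. The costs must satisfy a one-step inequality, which is unnecessary when costs and sensitivity are constant. We prove that this POMDP is exactly a convex program. This yields a randomized approximation scheme that needs no observability assumption. Its expected cost is at most $1+\varepsilon$ times the optimum plus $\delta$ times the cost of never performing a biopsy. For fixed $\varepsilon$, its running time is polynomial in the numbers of states and observations and quasi-polynomial in the horizon and $1/\delta$. If sensitivity may change after progression, approximation within any constant factor is NP-hard. We also obtain control-limit type policies for any number of hidden states, which in particular proves a conjecture of Li, Denton and Morgan.

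**Keywords:** Partially observable Markov decision process, Active surveillance, Discrete convexity, Approximation scheme, OR in medicine

## 1. Introduction

A patient on active surveillance (AS) has a cancer that does not yet need treatment. His physician follows inexpensive biomarkers, such as prostate-specific antigen (PSA), and occasionally orders a biopsy. Biopsies are burdensome and can miss a dangerous tumor. The problem is to balance their number against the time for which progression goes undetected.

Li et al. (2021) formulated this problem as a POMDP with one low-risk and one high-risk state. They solved it approximately on a grid of beliefs, proved that a control-limit type policy is optimal in special cases, and conjectured that this holds in general. They identified the restriction to two states as a limitation, and left both richer covariates and the extension of their results to future work.

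The restriction matters. Tumor volume, PSA kinetics, unknown progression rates and uncertainty about the patient's cohort all require more hidden states. Belief grids grow exponentially in the number of states, and observation trees grow exponentially in the horizon. For general POMDPs these difficulties are believed to be unavoidable.

We show that they can be avoided for AS, provided that biopsy sensitivity does not change after progression (the full conditions are Assumptions 1–3). The idea is to describe a policy by the *cumulative number of biopsies* it prescribes along each biomarker history. The chance of missing a tumor is a convex function of the difference of two such counts. Consequently, allowing fractional biopsies gives a convex problem, and one uniform random number converts any fractional solution into a real policy of exactly the same expected cost. The convex program is exponentially large, but we show how to evaluate a near-optimal solution along one patient's history in quasi-polynomial time.

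Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the convex reformulation, the approximation scheme and two hardness results. Section 5 derives structural properties, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Literature Review

We first discuss models of surveillance, then the methods on which we draw, and finally what is new here.

### 2.1. Applications

Schedules of fallible inspections were optimized by Özekici & Pliska (1991) and Parmigiani (1996). Ayer et al. (2012) used a POMDP to personalize mammography. For prostate cancer AS, Zhang et al. (2022) optimized strategies for heterogeneous patients, and Li & Denton (2023) treated the correct model as a further hidden variable.

The closest threshold results concern a scalar belief. De Angelis et al. (2022) solved a Brownian quickest detection problem with false negatives. Li (2026) completed the proof of Ross's threshold conjecture for search between two sites, by comparing search sequences whose cumulative counts differ by at most one.

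### 2.2. Methodology Literature

Finite-horizon POMDPs are PSPACE-hard, and remain NP-hard without observations (Papadimitriou & Tsitsiklis, 1987). They are also hard to approximate (Lusena et al., 2001). Golowich et al. (2022) gave a quasi-polynomial algorithm under an observability condition, and Dobson et al. (2026) gave one for decodable POMDPs. General monotonicity theorems rely on likelihood-ratio orderings of the states (Lovejoy, 1987).

Several of our tools are established. Convexity in cumulative counts underlies multimodularity (Hajek, 1985) and $L^\natural$-convexity (Murota, 2003). Our rounding rule is systematic sampling (Madow, 1949). Buchbinder et al. (2007) used it for TCP acknowledgment, a problem that resembles surveillance with a perfect test. The comparison arguments in Section 5.1 follow Topkis (1978).

Our algorithm combines width-independent methods for packing and covering (Luby & Nisan, 1993; Allen-Zhu & Orecchia, 2015) with an iterative scaling step (Darroch & Ratcliff, 1972). Evaluating an iterative method only where its output is needed is an idea used by Parnas & Ron (2007) for graphs, and by Cetin et al. (2025) and Zhang & Jaillet (2025) for multistage stochastic programs. Table 1 summarizes the closest results.

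| References | Result | Difference from this paper |
|---|---|---|
| Li et al. (2021) | Grid approximations and partial control-limit results | Two hidden states |
| De Angelis et al. (2022); Li (2026) | Threshold policies | Scalar belief |
| Golowich et al. (2022) | Quasi-polynomial planning | Requires observability, hence at least as many observations as states |
| Cetin et al. (2025) | Stochastic packing with general correlations | Additive error $\varepsilon T$ for horizon $T$, whereas the optimal AS cost is $O(\sqrt T)$ for fixed costs and sensitivity |

Table 1: Closest earlier results.

### 2.3. Contributions to the Literature

Under Assumptions 1–3, we first show that the AS problem has an exact convex relaxation for every hidden Markov model (Theorem 1). Second, we give an approximation scheme (Theorem 2). To our knowledge, no earlier scheme for this problem avoids exponential dependence on both the number of states and the horizon. Third, we prove control-limit and nesting properties in any dimension, without likelihood-ratio assumptions (Theorem 3). Finally, for constant costs and sensitivity and a biomarker with one law before and one after progression, we bound the advantage of dynamic over static policies (Theorem 4).

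## 3. POMDP Model Formulation

*Decision Epochs and States.* The epochs are $t=1,\dots,T$. The hidden state $s_t$ lies in a finite set $S$, partitioned into low-risk states $L$ and high-risk states $H$. The law of $s_1$ is the initial belief $b$.

*Transitions and Observations.* Biomarker readings lie in a finite set $O$. After the decision at epoch $t<T$, a patient in state $s$ produces the reading $o_t=o$ and moves to $s'$ with probability $P_t(s',o\mid s)$. The readings available at epoch $t$ are $h_t=(o_1,\dots,o_{t-1})$.

**Assumption 1.** *The kernels $P_t$ do not depend on the actions, and there are no transitions from $H$ to $L$.*

We call the sequence of states and readings the *natural history*, and regard it as defined up to $T$ even if surveillance ends earlier. Let $\tau$ be the first epoch with $s_t\in H$, with $\tau=T+1$ if there is none.

*Actions.* At each epoch a biopsy is either conducted or deferred. A positive biopsy ends surveillance.

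**Assumption 2.** *Given the natural history, biopsy results are independent. A biopsy is always negative in $L$, and is negative with probability $\gamma(s)\in[0,1)$ in $s\in H$. If $s\in H$ and a transition from $s$ to $s'$ is possible, then $\gamma(s')=\gamma(s)$.*

Thus a patient who progresses has his own false-negative rate $\Gamma=\gamma(s_\tau)$. It may be unknown and correlated with his biomarkers. Stages in which a tumor cannot yet be detected can be placed in $L$.

*Costs.* A biopsy at epoch $t$ in state $s$ costs $c_t(s)\ge0$. A patient in $s\in H$ who is still undetected after the action at epoch $t$ incurs $d_t(s)\ge0$. With $c_{T+1}=0$, define
$$w_t(s)=d_t(s)-\frac{c_t(s)-\mathbb E[c_{t+1}(s_{t+1})\mid s_t=s]}{1-\gamma(s)},\qquad s\in H.$$

**Assumption 3.** *$w_t(s)\ge0$ for all $t$ and all $s\in H$.*

In words, the expected harm that a biopsy averts in one epoch is at least the saving from postponing its cost. If the biopsy cost is constant, this restricts only the last epoch.

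*Policy.* While surveillance continues, all past biopsies have been negative. A deterministic policy is therefore a family $a$ of functions $a_t:O^{t-1}\to\{0,1\}$, where 1 means biopsy. Its *counts* are $N_t=a_1(h_1)+\dots+a_t(h_t)$, with $N_0=0$. A randomized policy is a deterministic policy drawn independently of the patient. A policy is *static* if it ignores the readings. We write $J(a)$ for the expected total cost, $J^*$ for its minimum, and $J_\emptyset$ for the cost of never conducting a biopsy.

A *constant-cost model* satisfies Assumptions 1 and 2 with $c_t(s)=c$, $d_t(s)=d$ and $\gamma(s)=\gamma$. The model of Li et al. (2021) is a two-state example. Such models need no condition on the costs.

**Lemma 1.** *In a constant-cost model, let $T'$ be the largest $t\le T$ with $(T-t+1)(1-\gamma)d\ge c$, or $0$ if there is none. Deleting all biopsies after $T'$ does not increase the cost of any policy. On policies without such biopsies, $J$ is a nonnegative constant plus the cost in a model with horizon $T'$ and $0\le w_t\le d$.*

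*Proof.* Delete the biopsies at $T,T-1,\dots,T'+1$ in that order. For a patient still on surveillance, the deletion at $t$ saves $c$ and adds at most $(T-t+1)(1-\gamma)d<c$ in expected delay cost. Patients with $\tau>T'$ then have a delay cost that does not depend on the policy. For the others, set $d_{T'}=(T-T'+1)d$. This gives $w_t=d$ for $t<T'$, and $w_{T'}=d_{T'}-c/(1-\gamma)\in[0,d]$ by the choice of $T'$. □

## 4. Solution Methods

We begin with an exact reformulation, which we then solve approximately.

### 4.1. Exact Convex Reformulation

Throughout, $0^0=1$, and $C_0=\mathbb E[c_\tau(s_\tau)/(1-\Gamma);\ \tau\le T]$.

**Lemma 2.** *Under Assumptions 1 and 2, every deterministic policy satisfies*
$$J(a)=C_0+\mathbb E\Big[\sum_{t<\tau}c_t(s_t)\,a_t+\sum_{t=\tau}^{T}w_t(s_t)\,\Gamma^{N_t-N_{\tau-1}}\Big].\tag{1}$$

*Proof.* Fix a natural history. Every biopsy prescribed before $\tau$ is conducted. If $\tau\le T$, then for $t\ge\tau-1$ the patient is undetected after epoch $t$ with probability $m_t=\Gamma^{N_t-N_{\tau-1}}$. Since $a_tm_{t-1}=(m_{t-1}-m_t)/(1-\Gamma)$, the expected cost from $\tau$ onward is
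$$\sum_{t=\tau}^T\big(c_t(s_t)a_tm_{t-1}+d_t(s_t)m_t\big)=\frac{c_\tau(s_\tau)}{1-\Gamma}+\sum_{t=\tau}^Tm_t\Big(d_t(s_t)-\frac{c_t(s_t)-c_{t+1}(s_{t+1})}{1-\Gamma}\Big).$$
The factor $\mathbf 1\{\tau\le t\}m_t/(1-\Gamma)$ is determined by $s_1,\dots,s_t$ and $h_t$. On taking expectations we may therefore replace $c_{t+1}(s_{t+1})$ by its conditional mean given $s_t$. □

A *fractional policy* $x$ is a family of functions $x_t:O^{t-1}\to[0,1]$, with counts $X_t=x_1(h_1)+\dots+x_t(h_t)$. Let $\phi_\gamma$ be the function on $[0,\infty)$ that equals $\gamma^k$ at each integer $k$ and is linear between consecutive integers. It is convex and nonincreasing. Define
$$F(x)=C_0+\mathbb E\Big[\sum_{t<\tau}c_t(s_t)\,x_t+\sum_{t=\tau}^{T}w_t(s_t)\,\phi_\Gamma(X_t-X_{\tau-1})\Big].\tag{2}$$
To *round* $x$, draw a single $U$ uniformly from $[0,1)$ and put
$$a_t=\lfloor X_t+U\rfloor-\lfloor X_{t-1}+U\rfloor.\tag{3}$$
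This action lies in $\{0,1\}$ and depends only on $U$ and $h_t$.

**Theorem 1.** *Under Assumptions 1–3, $F$ is convex, and:*

*(i) the rounded policy (3) has expected cost exactly $F(x)$;*

*(ii) every randomized policy with $\mathbb E\,a_t(h)=x_t(h)$ for all $t,h$ has expected cost at least $F(x)$;*

*(iii) $J^*=\min_xF(x)$, and rounding a minimizer gives an optimal deterministic policy for every value of $U$.*

*Proof.* Convexity follows from $w_t\ge0$. Fix a natural history with $\tau\le t\le T$. Under (3), $N_t-N_{\tau-1}$ is the floor or the ceiling of $X_t-X_{\tau-1}$. Its mean is $X_t-X_{\tau-1}$, because $\mathbb E\lfloor z+U\rfloor=z$. As $\phi_\Gamma$ is linear between those two integers, $\mathbb E\,\Gamma^{N_t-N_{\tau-1}}=\phi_\Gamma(X_t-X_{\tau-1})$. Also $\mathbb E\,a_t=x_t$ at every epoch, so Lemma 2 gives (i). For an arbitrary randomized policy, Jensen's inequality for $\phi_\Gamma$ gives (ii).

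Parts (i) and (ii) imply $J^*=\min F$. As a function of $U$, policy (3) is constant on finitely many half-open intervals of positive length. If $x$ minimizes $F$, the corresponding costs are at least $J^*$ and average to $J^*$, so all equal $J^*$. □

We next write (2) as a covering problem. Put $\omega_k(\gamma)=k(1-\gamma)^2\gamma^{k-1}$ for $k<T$ and $\omega_T(\gamma)=T(1-\gamma)\gamma^{T-1}$. Comparing slopes, and values at $z=T$, shows that
$$\phi_\gamma(\min\{z,T\})=\gamma^T+\sum_{k=1}^T\omega_k(\gamma)\,(1-z/k)^+,\qquad z\ge0.\tag{4}$$
Introduce a *column* $i=(t,h)$ for each variable $x_t(h)$. Introduce a *row* $j=(r,t,k,h)$ for $1\le r\le t\le T$, $1\le k\le T$ and $h\in O^{t-1}$. Set
$$\kappa_i=\mathbb E[c_t(s_t);\ \tau>t,\ h_t=h],\qquad v_j=\mathbb E[w_t(s_t)\omega_k(\Gamma);\ \tau=r,\ h_t=h].$$
Define the matrix $A$ by $A_jx=(X_t-X_{r-1})/k$, with counts evaluated along $h$. Then
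$$F(x)=C_1+f(x),\qquad f(x)=\sum_i\kappa_ix_i+\sum_jv_j(1-A_jx)^+,\tag{5}$$
where $C_1=C_0+\mathbb E\sum_{t=\tau}^Tw_t(s_t)\Gamma^T\ge0$.

Let $V_i=\sum_jv_jA_{ji}$. We discard rows with $v_j=0$. For columns with $V_i=0$ we fix $x_i=0$ and discard the column. Neither step changes the minimum.

**Lemma 3.** *Given a column $i$, one can compute $\kappa_i$ and $V_i$, and sample a row $j$ with probability $\pi_i(j)=v_jA_{ji}/V_i$, in a number of operations polynomial in $|S|$, $|O|$ and $T$.*

*Proof.* Column $(t',h')$ occurs, with coefficient $1/k$, in the rows $(r,t,k,h)$ for which $r\le t'\le t$ and $h$ extends $h'$. The event $\tau=r$ says that $s_r\in H$ and, if $r>1$, that $s_{r-1}\in L$. On this event $\Gamma=\gamma(s_t)$. Hence the sum of $v_{(r,t,k,h)}$ over all $h$ with a given prefix is obtained by a forward recursion with at most $T$ matrices of size $|S|\times|S|$. The same holds for $\kappa_i$. These sums give $V_i$, and allow us to draw first $(r,t,k)$ and then the remaining readings one at a time. □

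Theorem 1 has immediate polynomial-time consequences.

**Corollary 1.** *Suppose that Assumptions 1–3 hold.*

*(i) An optimal static policy can be computed by a linear program of polynomial size. So can a randomized static policy that minimizes the worst expected cost over a finite list of such models with a common horizon.*

*(ii) Let $\sigma_t(h_t)$ be any summary of the readings with at most $m$ values, and let $C$ bound all $c_t(s)$ and $w_t(s)$. From $n$ simulated natural histories one can compute a randomized policy whose expected cost is within $CT^2\sqrt{m/n}$ of the best policy that depends only on $t$ and $\sigma_t(h_t)$.*

*Proof.* (i) Without readings, (5) has $T$ columns and at most $T^3$ rows. Rule (3) does not depend on the model, so parts (i) and (ii) of Theorem 1 apply to all listed models at once.

(ii) Restrict $x_t$ to be a function of $\sigma_t(h_t)$. The feasible set is a cube of diameter at most $\sqrt{Tm}$, and it contains every competing policy. The integrand of (2) has a subgradient with at most $T$ nonzero entries, each of size at most $CT$. After $n$ steps, the averaged projected stochastic subgradient method has expected error at most the diameter times the subgradient norm bound, divided by $\sqrt n$ (Nemirovski et al., 2009). Round its output by (3). □

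### 4.2. Approximation Method

We now compete with all history-dependent policies. Algorithm 1 keeps a weight $u_j$ on each row, raises it when the row is undercovered, and lowers it otherwise. It is stated for the whole of (5), but is evaluated only where needed.

> **Algorithm 1: Approximate solution of (5).**
>
> **Input:** $\varepsilon,\delta\in(0,1)$.
>
> Set $\alpha=\varepsilon/10$, $\eta=\delta/(14T)$, $\Lambda=\ln(1/\eta)$, $q=\lceil\Lambda/\alpha\rceil+1$, $\beta=\alpha^2/(4\Lambda)$.
>
> Set $K=\lceil(q+1)\Lambda/\beta\rceil$, $M=\lceil q^2T^2/\eta^6\rceil$, $\bar\kappa_i=\kappa_i+\eta V_i$, and $u_j^0=\eta$.
>
> **For** $n=0,\dots,K-1$:
>
> 1. For each column $i$, draw fresh independent rows $j_1,\dots,j_M$ from $\pi_i$ and set
> $$x_i^n=\min\Big\{1,\Big(\frac{V_i}{\bar\kappa_iM}\sum_{m=1}^Mu^n_{j_m}\Big)^q\Big\}.$$
> 2. For each row $j$, set $z_j^n=\eta+A_jx^n$ and $u_j^{n+1}=\min\{1,\,u_j^n(z_j^n)^{-1/q}\}$.
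>
> **Output:** $\hat x_i=\min\{1,\frac{1+\alpha}{1-\beta}\bar x_i\}$, where $\bar x=\frac1K\sum_{n=0}^{K-1}x^n$.

We count real arithmetic, $q$-th roots and draws of a uniform random number as single operations.

**Theorem 2.** *Under Assumptions 1–3, rounding $\hat x$ by (3) gives a randomized policy with expected cost at most*
$$(1+\varepsilon)J^*+\delta J_\emptyset.$$
*All its decisions along any one patient's history can be computed in*
$$\operatorname{poly}(|S|,|O|)\cdot\exp\!\Big(O\Big(\varepsilon^{-3}\ln^4\frac{2T}{\varepsilon\delta}\Big)\Big)$$
*operations. The implied constants are absolute.*

The proof is in the Appendix. The bound does not depend on the transition probabilities, on how informative the biomarkers are, or on the sensitivities.

**Corollary 2.** *In a constant-cost model with $c,d>0$, expected cost at most $(1+\varepsilon)J^*$ is achieved in $\operatorname{poly}(|S|,|O|)\exp\big(O(\varepsilon^{-3}\ln^4(2T(1+d/c)/\varepsilon))\big)$ operations.*

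*Proof.* A patient who progresses pays at least $\min\{c,d\}$ at epoch $\tau$. Thus $J^*\ge\min\{c,d\}\,\mathbb P(\tau\le T)$, while $J_\emptyset\le Td\,\mathbb P(\tau\le T)$. Apply Theorem 2 to the model of Lemma 1, with accuracy $\varepsilon/2$ and $\delta=\varepsilon\min\{c,d\}/(2Td)$. □

### 4.3. Limits of Tractability

Some approximation is needed in Theorem 2, and so is some restriction on the sensitivity.

**Proposition 1.** *(i) Under Assumptions 1–3, computing $J^*$ exactly is #P-hard, even with two states.*

*(ii) If the last sentence of Assumption 2 is dropped, approximating $J^*$ within any constant factor is NP-hard, even without biomarkers.*

*Proof.* (i) Computing the total variation distance between two product distributions on $\{0,1\}^{T-1}$ is #P-hard (Bhattacharyya et al., 2023). Let these be the laws $\mu_L,\mu_H$ of $h_T$ in two equally likely absorbing states. Take $\gamma=0$, $c_t=1$, $d_T=2$, and $d_t=0$ for $t<T$. By (1),
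$$2J(a)=1+\mathbb E_{\mu_L}N_T+\mu_H(N_T=0).$$
The minimum is $1+\sum_h\min\{\mu_L(h),\mu_H(h)\}$, attained by deciding at epoch $T$ only. It determines the distance.

(ii) The minimum size $k^*$ of a cover of $\{1,\dots,n\}$ by given sets $E_1,\dots,E_m$ is NP-hard to approximate within any constant (Raz & Safra, 1997). Let $T=4nm^2$. Use one absorbing low-risk state, and high-risk states $(e,t)$ that move to $(e,t+1)$. Each $(e,1)$ has initial probability $1/(2nm)$, and the low-risk state has the rest. Set $\gamma(e,t)=0$ if $t\le m$ and $e\in E_t$, and $\gamma(e,t)=1-1/(2T)$ otherwise. Take $d_t=1$, with $c_t=1$ on $L$ and $c_t=0$ on $H$. Assumptions 1 and 3 hold.

A schedule with $k$ biopsies costs at least $k/2$. If the sets indexed by its biopsy times omit an element $e$, then type $e$ is never detected with probability at least $1/2$. The cost is then at least $T/(4nm)=m\ge k^*$. A minimum cover costs at most $k^*+1/2$. Hence $k^*/2\le J^*\le2k^*$. □

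## 5. Structural Properties

Cumulative counts also describe the shape of optimal policies.

### 5.1. Control-limit Type Policy

For deterministic policies $a,a'$ with counts $N,N'$, let $a\vee a'$ and $a\wedge a'$ have counts $\max\{N_t,N'_t\}$ and $\min\{N_t,N'_t\}$.

**Lemma 4.** *These are policies, and under Assumptions 1–3,*
$$J(a\vee a')+J(a\wedge a')\le J(a)+J(a').$$

*Proof.* The new counts at $t$ depend only on $h_t$. For $r<t$, their two increments from $r$ to $t$ lie between $N_t-N_r$ and $N_t'-N_r'$, and have the same sum as those two numbers. Taking $r=t-1$ shows that the new actions lie in $\{0,1\}$, and that the linear terms of (1) have the same total. Taking $r=\tau-1$ and using convexity of $k\mapsto\Gamma^k$ handles the other terms. □

**Theorem 3.** *Suppose that Assumptions 1–3 hold, or that the model is a constant-cost model.*

*(i) If a biopsy is optimal at epoch $t$ and belief $b$, it is also optimal at $(1-p)b+p\nu$, for every $p\in[0,1]$ and every belief $\nu$ supported on $H$.*

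*(ii) Suppose that all biopsy costs are increased by $\lambda>0$. For every optimal deterministic policy of the original model, the new model has an optimal policy whose counts are no larger, at every epoch and along every history.*

*Proof.* In a constant-cost model, deferring is strictly better after $T'$, and increasing $c$ cannot increase $T'$. By Lemma 1 we may restrict both models to policies without biopsies after the original $T'$. We may thus suppose that Lemma 4 applies to the original costs.

(i) Renumber epoch $t$ as epoch 1. Write $J(a;z)$ for the cost under initial belief $z$, extended linearly to all vectors $z\ge0$. Let $Q_0(z)$ and $Q_1(z)$ be its minima over policies with first action 0 and 1, respectively.

Let $y\ge0$ be supported on $H$. Then $\tau=1$ under $y$, so by (1), $J(\cdot\,;y)$ is nonincreasing in the counts. Let $a$ attain $Q_0(b+y)$ and let $a'$ attain $Q_1(b)$. The policies $a\vee a'$ and $a\wedge a'$ have first actions 1 and 0. Therefore
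$$\begin{aligned}Q_1(b+y)+Q_0(b)&\le J(a\vee a';y)+J(a\vee a';b)+J(a\wedge a';b)\\&\le J(a;y)+J(a;b)+J(a';b)=Q_0(b+y)+Q_1(b).\end{aligned}$$
So adding $y$ cannot decrease $Q_0-Q_1$. This difference is positively homogeneous and continuous, which proves (i).

(ii) The new cost is $J_\lambda=J+\lambda B$, where $B$ is the expected number of biopsies conducted. Given a natural history, that number is $N_T$ if $\tau>T$. Otherwise it has the law of $\min\{N_T,N_{\tau-1}+Z\}$, with $Z$ geometric of parameter $1-\Gamma$. Hence $B$ is nondecreasing in the counts. If $a$ minimizes $J$ and $a'$ minimizes $J_\lambda$, then
$$0\le J(a\vee a')-J(a)\le J(a')-J(a\wedge a')\le J_\lambda(a')-J_\lambda(a\wedge a').$$
Thus $a\wedge a'$ minimizes $J_\lambda$. □

By part (i), once the conditional beliefs within $L$ and within $H$ are fixed, the decision is a threshold on the probability of high-risk disease. With two states this is the conjecture of Li et al. (2021), for all PSA distributions and reward weights. Part (ii) shows that optimal schedules are nested in the patient's aversion to biopsy.

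**Remark 1.** Part (i) can fail if sensitivity changes. Take $T=2$, no new progression, false-negative rates $1/2$ and then $0$, biopsy costs $1$ and $4$, and delay costs $0$ and $20$. At risk $p$, the schedules "none", "first", "second" and "both" cost $20p$, $1+10p$, $4$ and $5-2p$. An immediate biopsy is optimal at $p=0.2$ but not at $p=0.4$.

### 5.2. Static vs. Dynamic Policy

Li et al. (2021) found that dynamic policies improve little on fixed schedules, and attributed this to the weakness of PSA. Even a weak marker, however, carries much information over a long horizon. We show that the gain is controlled by the information in a window following progression.

Suppose that, given the states, the readings are independent, with law $\mu_L$ when $s_t\in L$ and $\mu_H$ when $s_t\in H$. Let $\Delta_k$ be the total variation distance between $\mu_L^{\otimes k}$ and $\mu_H^{\otimes k}$, so that $\Delta_k\le k\Delta_1$.

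**Theorem 4.** *In a constant-cost model with such readings, let $a^*$ be an optimal deterministic static policy with no biopsy after $T'$. Imagine completing its schedule regardless of the results. Let $D$ be the number of epochs $t\in[\tau,T]$ by the end of which fewer than two biopsies have been positive. Then*
$$0\le J(a^*)-J^*\le d\;\mathbb E\sum_{k=0}^{D-1}\Delta_k.$$
*If $a^*$ has a biopsy in every $g$ consecutive epochs, the right side is at most $d\,g^2(2+\gamma)\Delta_1/(1-\gamma)^2$.*

The proof is in the Appendix. The last bound depends on the horizon and the progression rates only through $g$. For the four cohorts in Table 3 of Li et al. (2021), $\Delta_1$ ranges from $0.009$ to $0.232$.

## 6. Conclusions

Under Assumptions 1–3, biopsy timing is a convex problem for any finite hidden Markov model of the disease. Near-optimal decisions can then be computed in time polynomial in the number of states and quasi-polynomial in the horizon, and the control-limit structure holds in every dimension.

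The results have limitations. The exponent in Theorem 2 is too large for clinical use, so the theorem should be read as a complexity result. The methods of Corollary 1 are better candidates for practice, but we have not tested them on data. We do not know whether a polynomial-time approximation scheme exists. Our analysis also excludes false-positive biopsies and optional tests whose results inform later decisions. Finally, Proposition 1(ii) uses sensitivities that rise and fall, and leaves open the approximability of models in which sensitivity only increases.

## Appendix

### Proof of Theorem 2

*Proof.* Let $W=\sum_jv_j$ and $f^*=\min f=J^*-C_1$. Then $W=f(0)\le J_\emptyset$. Every row of $A$ has sum at most $T$, so $\sum_iV_i\le TW$. Let $\bar f$ be $f$ with $\bar\kappa$ in place of $\kappa$. Its minimum over fractional policies satisfies $\bar f^*\le f^*+\eta TW$.

For $0<y\le v$, define
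$$\ell_i(y)=\frac{1}{\bar\kappa_i}\sum_jA_{ji}y_j,\qquad \xi_i(y)=\min\{1,\ell_i(y)^q\},$$
$$\Psi(\ell)=\int_0^\ell\min\{1,s^q\}\,ds,\qquad G(y)=\sum_jy_j-\sum_i\bar\kappa_i\Psi(\ell_i(y)).$$
Put $y_j^n=v_ju_j^n$ and $\xi^n=\xi(y^n)$. Thus $\xi^n$ is what step 1 of the algorithm would produce without sampling error.

**Step 1: Weak duality.** For every fractional policy $x$,
$$\bar f(x)\ge\bar\kappa\cdot x+\sum_jy_j(1-A_jx)\ge G_0(y):=\sum_jy_j-\sum_i\bar\kappa_i(\ell_i(y)-1)^+.$$
Since $\Psi(\ell)\ge(\ell-1)^+$, we have $G(y)\le G_0(y)\le\bar f^*$. We also have
$$(1-\alpha)\,\bar\kappa\cdot\xi(y)+\sum_jy_j\big(1-A_j\xi(y)\big)\le\bar f^*+\eta TW.\tag{6}$$
To see this, write the left side as $\sum_jy_j+\sum_i\bar\kappa_i\xi_i(1-\alpha-\ell_i)$ and consider the term for column $i$.

- If $\ell_i\ge1$, it is at most $-\bar\kappa_i(\ell_i-1)$.
- If $1-\alpha\le\ell_i<1$, it is at most $0$.
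- If $\ell_i<1-\alpha$, it is at most $\bar\kappa_i\ell_i(1-\alpha)^{q-1}\le\eta V_i$.

The left side of (6) is therefore at most $G_0(y)+\eta TW$.

**Step 2: One iteration.** Fix $n$. Write $y=y^n$, $y'=y^{n+1}$, $z=z^n$, $\xi=\xi^n$ and $\rho_j=y'_j/y_j$. Then $y_j'=\min\{v_j,y_jz_j^{-1/q}\}$.

We have $\Psi'(s\ell)\le s^q\Psi'(\ell)$ for $s\ge1$, and the reverse inequality for $s\le1$. Integration gives, for every $\rho>0$,
$$\Psi(\rho\ell)-\Psi(\ell)\le\ell\,\Psi'(\ell)\,\frac{\rho^{q+1}-1}{q+1}.$$
The number $\ell_i(y')$ is the average of the numbers $\rho_j\ell_i(y)$ with weights $A_{ji}y_j/(\bar\kappa_i\ell_i(y))$. Apply Jensen's inequality to $\Psi$, use the last display, multiply by $\bar\kappa_i$ and sum over $i$. This yields
$$(q+1)\big(G(y')-G(y)\big)\ge\sum_jy_j\Big[(q+1)(\rho_j-1)-(A_j\xi)(\rho_j^{q+1}-1)\Big].\tag{7}$$

Next, for each row and each $y_j^*\in[0,v_j]$,
$$(1-z_j)y_j^*\le q\,y_j^*\ln\rho_j+y_j'(1-z_j\rho_j^q).\tag{8}$$
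If $\rho_j=z_j^{-1/q}$, this follows from $1-z_j\le-\ln z_j$. Otherwise $y_j'=v_j\ge y_j^*$, $\rho_j\ge1$ and $z_j\rho_j^q\le1$. It then suffices to prove (8) with $y_j^*$ in place of $y_j'$, and that follows from
$$z_j(\rho_j^q-1)\le1-\rho_j^{-q}\le q\ln\rho_j.$$
Subtracting $(1-z_j)y_j$ from both sides of (8) and rearranging gives
$$(1-z_j)(y_j^*-y_j)\le q\big(y_j^*\ln\rho_j+y_j-y_j'\big)+y_j\Big[(q+1)(\rho_j-1)-z_j(\rho_j^{q+1}-1)\Big].\tag{9}$$

Let $e_j^n=|A_j(x^n-\xi^n)|$. The last term of (9) exceeds the corresponding term of (7) by $y_j(A_j\xi-z_j)(\rho_j^{q+1}-1)$. If $\rho_j\ge1$, this excess is at most $v_je_j^n/\eta$, because $y_j\rho_j\le v_j$ and $\rho_j^q\le1/z_j\le1/\eta$. If $\rho_j<1$, it is at most $v_j(\eta+e_j^n)$. Hence
$$\begin{aligned}\sum_j(1-z_j^n)(y_j^*-y_j^n)\le{}&q\sum_j\Big(y_j^*\ln\frac{y_j^{n+1}}{y_j^n}+y_j^n-y_j^{n+1}\Big)\\&+(q+1)\big(G(y^{n+1})-G(y^n)\big)+\sum_jv_j\Big(\eta+\frac{e_j^n}{\eta}\Big).\end{aligned}\tag{10}$$

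**Step 3: Sampling error.** Given $u^n$, the quantity raised to the power $q$ in the algorithm is an average of $M$ independent variables in $[0,V_i/\bar\kappa_i]$ with mean $\ell_i(y^n)$. The map $\ell\mapsto\min\{1,\ell^q\}$ is $q$-Lipschitz, so
$$\mathbb E|x_i^n-\xi_i^n|\le\frac{qV_i}{\bar\kappa_i\sqrt M}\le\frac{\eta^3V_i}{T\bar\kappa_i}\le\frac{\eta^2}{T}.$$
It follows that $\mathbb E\,e_j^n\le\eta^2$ and $\mathbb E\sum_i\bar\kappa_i|x_i^n-\xi_i^n|\le\eta^3W$. Consequently
$$R^n:=\sum_jv_j\Big(\eta+\frac{e_j^n}{\eta}+e_j^n\Big)+\sum_i\bar\kappa_i|x_i^n-\xi_i^n|\qquad\text{satisfies}\qquad\mathbb E R^n\le4\eta W.$$

**Step 4: Averaging.** Since $1-z_j^n\le1-A_j\xi^n+e_j^n$, inequality (6) gives
$$(1-\alpha)\bar\kappa\cdot x^n+\sum_j(1-z_j^n)y_j^n\le\bar f^*+\eta TW+\sum_jv_je_j^n+\sum_i\bar\kappa_i|x_i^n-\xi_i^n|.$$
Add this to (10) and average over $n$. The telescoping terms satisfy
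$$\ln(y_j^K/y_j^0)\le\Lambda,\qquad\sum_j(y_j^0-y_j^K)\le\eta W,\qquad G(y^K)-G(y^0)\le\bar f^*+\eta TW.$$
The last bound uses $\Psi(\ell)\le\ell$, which gives $G(y^0)\ge-\eta\sum_iV_i$. By the choice of $K$, we have $q\Lambda/K\le\beta$ and $(q+1)/K\le\alpha$. We obtain
$$(1-\alpha)\bar\kappa\cdot\bar x+\sum_jy_j^*(1-\beta-A_j\bar x)\le(1+\alpha)(\bar f^*+\eta TW)+2\eta W+\frac1K\sum_nR^n.$$
On every run this holds for all $0\le y^*\le v$ at once. Choose $y_j^*=v_j$ if $A_j\bar x<1-\beta$, and $y^*_j=0$ otherwise. Put $x'=\bar x/(1-\beta)$, and extend $f$ to nonnegative vectors by formula (5). The left side is then at least $(1-\alpha)(1-\beta)f(x')$. Taking expectations,
$$\mathbb E f(x')\le\frac{(1+\alpha)f^*+9\eta TW}{(1-\alpha)(1-\beta)}.\tag{11}$$

**Step 5: At most one biopsy per epoch.** The entries of $x'$ are at most $1+2\beta$, and $\hat x=\min\{1,(1+\alpha)x'\}$. Fix a natural history and an epoch $t\ge\tau$. Let $\hat z$ and $z'$ be the sums of $\hat x$ and $x'$ over the epochs $\tau,\dots,t$. We claim that
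$$\phi_\Gamma(\hat z)\le\frac{\phi_\Gamma(z')}{1-\alpha}+\eta.\tag{12}$$
Let $m$ be the number of these epochs with $\hat x=1$, and let $\sigma$ be the sum of $x'$ over the others. Then $\hat z=m+(1+\alpha)\sigma$ and $z'\le(1+2\beta)m+\sigma$.

If $\alpha\sigma\ge2\beta m$, then $\hat z\ge z'$ and (12) holds. Otherwise $z'\le m(1+4\beta/\alpha)=m(1+\alpha/\Lambda)$, and we use $\phi_\Gamma(\hat z)\le\Gamma^m$. If $(1-\Gamma)m\ge\Lambda$, then $\Gamma^m\le\eta$. If not, the supporting line of $\phi_\Gamma$ at $m$ gives
$$\phi_\Gamma(z')\ge\Gamma^m\big(1-(1-\Gamma)(z'-m)\big)\ge(1-\alpha)\Gamma^m.$$
This proves (12).

Now $\phi_\Gamma(z')$ is at most the right side of (4) at $z'$. Also $\hat x\le x'/(1-\alpha)$ and $\mathbb E\sum_{t\ge\tau}w_t(s_t)\le J_\emptyset$. Hence
$$F(\hat x)\le\frac{C_1+f(x')}{1-\alpha}+\eta J_\emptyset.$$
Combining this with (11) and $\beta\le\alpha\le1/10$,
$$\mathbb E F(\hat x)\le\frac{1+\alpha}{(1-\alpha)^3}J^*+14\eta TJ_\emptyset\le(1+\varepsilon)J^*+\delta J_\emptyset.$$
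The algorithm's samples are independent of the patient and of $U$. By Theorem 1(i), the rounded policy has expected cost $\mathbb EF(\hat x)$.

**Step 6: Running time.** Rule (3) needs $\hat x_i$ only at the at most $T$ columns on the patient's history. Compute these values recursively. Draw the samples for a pair $(i,n)$ when they are first needed, and store them for later use. The resulting decisions have the same law as if all samples had been drawn in advance.

A value $x_i^n$ requires $M$ values of $u^n$. A value $u_j^{n+1}$ requires $u_j^n$ and at most $T$ values of $x^n$. The total number of evaluations and samples is therefore at most $(4TM)^{O(K)}$. By Lemma 3, each takes polynomially many operations in $|S|$, $|O|$ and $T$. Finally, $K=O(\Lambda^3/\varepsilon^3)$, and both $\Lambda$ and $\ln(4TM)$ are $O(\ln(2T/(\varepsilon\delta)))$. □

### Proof of Theorem 4

*Proof.* Work in the model of Lemma 1, so that sums run to $T'$ and $0\le w_t\le d$. Let $p_r=\mathbb P(\tau=r)$. Write $n_{rt}(x)=x_r+\dots+x_t$ and $n_{rt}^*=n_{rt}(a^*)$.

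By Theorem 1 for the model without readings, $a^*$ minimizes
$$c\sum_t\mathbb P(\tau>t)\,x_t+\sum_{r\le t}p_rw_t\,\phi_\gamma(n_{rt}(x))$$
over $[0,1]^{T'}$. Extend $\phi_\gamma$ to negative arguments by continuing its first linear piece. The first-order optimality condition gives subgradients $-\sigma_{rt}\in\partial\phi_\gamma(n_{rt}^*)$ such that
$$c\sum_t\mathbb P(\tau>t)(x_t-a_t^*)\ge\sum_{r\le t}p_rw_t\,\sigma_{rt}\big(n_{rt}(x)-n_{rt}^*\big)\qquad\text{for all }x\in[0,1]^{T'}.\tag{13}$$

Let $a$ be any deterministic policy. Let $\mathbb E_0$ denote expectation when all readings have law $\mu_L$, and $\mathbb E_r$ expectation given $\tau=r$. Given $\tau>t$, the history $h_t$ has its law under $\mathbb E_0$. Apply (13) to the actions of $a$ along each history, take $\mathbb E_0$, and use (1):
$$J(a)-J(a^*)\ge\sum_{r\le t}p_rw_t\Big\{\mathbb E_0\big[\sigma_{rt}(n_{rt}(a)-n_{rt}^*)\big]+\mathbb E_r\big[\gamma^{n_{rt}(a)}-\gamma^{n_{rt}^*}\big]\Big\}.$$

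Fix $r,t$, drop the subscripts, and put $\psi=\max\{\sigma(n^*-n(a)),-\gamma^{n^*}\}$. Then $\sigma(n(a)-n^*)\ge-\psi$. By the subgradient inequality and $\gamma^{n(a)}\ge0$, we also have $\gamma^{n(a)}-\gamma^{n^*}\ge\psi$. The expression in braces is thus at least $\mathbb E_r\psi-\mathbb E_0\psi$.

The variable $\psi$ is a function of $h_t$ with values in $[-\gamma^{n^*},\sigma n^*]$. When $n^*\ge1$ we have $\sigma\le(1-\gamma)\gamma^{n^*-1}$. The length of this interval is therefore at most
$$\mathbb P\big(\mathrm{Binomial}(n^*,1-\gamma)\le1\big)=\mathbb P(D>t-r\mid\tau=r).$$
The laws of $h_t$ under $\mathbb E_r$ and $\mathbb E_0$ are at total variation distance $\Delta_{t-r}$. It follows that
$$J(a^*)-J(a)\le d\sum_{r\le t}p_r\,\Delta_{t-r}\,\mathbb P(D>t-r\mid\tau=r)\le d\;\mathbb E\sum_{k=0}^{D-1}\Delta_k.$$

For the last statement, let $Z$ be the number of trials up to the second success, with success probability $1-\gamma$. Then $D$ is stochastically at most $gZ$, and $\mathbb EZ^2=(4+2\gamma)/(1-\gamma)^2$. The claim follows from $\sum_{k<D}\Delta_k\le\Delta_1D^2/2$. □
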